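# LOCAL VALUE CLOSEDNESS SUFFICES FOR $\sqrt K$ REGRET WITH RARE POLICY SWITCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for reinforcement learning (RL) with a class of small eluder dimension usually require the class to contain the Bellman backups of many value functions. Containing only the optimal action-value function $Q^*$ is known to be insufficient, even for linear classes with few actions. We show that a small step beyond $Q^*$ is enough. Suppose that, at each step, the class contains the action values of the policies that deviate from an optimal policy at the next step only, with probability at most $\rho>0$. For episodic MDPs with $A$ actions and horizon $H$, we give an algorithm that with high probability has regret $\tilde O(AH^{11}d^{12}\iota\sqrt K)$ over $K$ episodes and switches its policy $\tilde O(H^7d^8\iota)$ times. Here $d$ is the eluder dimension and $\iota$ is the log covering number plus a confidence term. Both are taken at scale $\rho/K^4$, which is the only place where $\rho$ enters. Transitions may be stochastic, and no simulator is used. The assumption follows from value closedness, from policy completeness and from all-policy realizability, and it can hold in exponentially smaller dimension than any of them. The result is statistical: the algorithm is not computationally efficient.

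## 1 INTRODUCTION

Two properties are sought from RL algorithms with general function approximation: regret of order $\sqrt K$, and a number of policy switches that is polylogarithmic in $K$. Kong et al. (2021) obtain both for classes of bounded eluder dimension. The OPORS paper (Anonymous), which is our starting point, states such a result for a policy optimization method. Both assume *value closedness* (Wang et al., 2020): the class contains $r_h+P_hV$ for every bounded $V$. This constrains the whole transition kernel, including the parts that no good decision depends on.

Policy optimization suggests weaker conditions, since it only evaluates policies. Liu et al. (2023) assume closure under the evaluation operators of policies, known as *policy completeness*. Weaker still is *all-policy realizability*, which asks that the class contain $Q^\pi$ for every $\pi$. The published online guarantees that we know of under this condition need linear features (Weisz et al., 2023; Mhammedi, 2024) or deterministic transitions (Ke et al., 2026). At the other end, realizability of $Q^*$ alone leads to exponential lower bounds (Weisz et al., 2022). This leaves a wide gap.

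> **Q**: *How much must a class represent, beyond $Q^*$, to allow $\sqrt K$ regret with rare policy switches?*

With finitely many actions and bounded eluder dimension and covering number, one-step perturbations of the optimal policy suffice. Their size may be very small. Our contributions are the following.

- We introduce *local value closedness* (Assumption 1). Under it, our algorithm LERS has regret $\tilde O(AH^{11}d^{12}\iota\sqrt K)$ and makes $\tilde O(H^7d^8\iota)$ switches (Theorem 3.1). No covering number of a policy class or of the state-action space appears.
- For linear features, it suffices that $Q_h^\pi$ be linear, with bounded parameter, for the policies that act optimally from step $h+2$ on (Corollary 4.1). If this is required only of the policies that act optimally from step $h+1$ on, the exponential lower bound of Weisz et al. (2022) applies.
- We give an MDP that is locally closed for a two-dimensional linear class, while every class that realizes all policies has eluder dimension at least $2^{H-2}$ (Proposition 4.2).

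The exponents are large and the bound is linear in $A$. LERS is an elimination method that enumerates a cover of the class. For value-closed classes the earlier bounds remain better, and our advance lies in the assumption.

## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\nu(g)=\mathbb E_{z\sim\nu}g(z)$. The greedy action of $f:\mathcal S\times\mathcal A\to\mathbb R$ is $\pi_f(s)$, with a fixed rule for ties. Two matrices are *$\epsilon$-close* if their entries differ by at most $\epsilon$. Unless stated otherwise, $\tilde O$ hides only constants and powers of $\log K$.

**Problem Formulation.** The MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, horizon $H$, unknown kernels $P_h$, and a fixed unknown initial distribution. At step $h$ the learner observes a random reward $\tilde r_h\ge0$ with mean $r_h(s_h,a_h)$. The rewards along any trajectory, from any starting point, sum to at most one. We put $G_h=\sum_{i\ge h}\tilde r_i$.

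Policies are Markov and may be randomized. We use the usual $Q_h^\pi$, $Q_h^*$ and $V_h^*$, with $V^*_{H+1}=0$, and write $(P_hV)(s,a)=\mathbb E[V(s_{h+1})\mid s_h=s,a_h=a]$. The *range* of a state is

$$\Delta_h(s)=\max_aQ_h^*(s,a)-\min_aQ_h^*(s,a),\qquad \Delta_{H+1}=0 .$$

In episode $k$ the learner runs a policy $\pi^k$ from the initial distribution. With $J(\pi)=\mathbb E_\pi G_1$,

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(\max_\pi J(\pi)-J(\pi^k)\big).$$

A *policy switch* is an index $k$ with $\pi^{k+1}\neq\pi^k$.

## 3 GENERAL FUNCTION APPROXIMATION

The learner knows a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$ and a radius $\rho\in(0,1]$.

**Assumption 1** (Local value closedness). *For every $h\in[H]$ and every $V:\mathcal S\to\mathbb R$ with $V_{h+1}^*-\rho\Delta_{h+1}\le V\le V_{h+1}^*$, we have $r_h+P_hV\in\mathcal F$.*

These backups are exactly the functions $Q_h^\pi$ for policies $\pi$ that deviate from an optimal policy with probability at most $\rho$ at step $h+1$ and follow it afterwards. All-policy realizability therefore implies Assumption 1 with $\rho=1$. So do value closedness and policy completeness, since each implies all-policy realizability. The excluded value $\rho=0$ would say only that $Q_h^*\in\mathcal F$.

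**Definition 1** (Eluder dimension; Russo & Van Roy, 2013). *The number $\dim_E(\mathcal F,\epsilon)$ is the largest length of a sequence of state-action pairs $z_1,z_2,\dots$ with the following property for some $\epsilon'\ge\epsilon$. For each $i$ there are $f,f'\in\mathcal F$ with $\sum_{l<i}(f-f')(z_l)^2\le\epsilon'^2$ and $|(f-f')(z_i)|>\epsilon'$.*

Fix $K\ge2$ and $\delta\in(0,1)$, and put $\zeta=\rho/K^4$.

**Assumption 2** (Complexity). *The learner knows an integer $d\ge\max\{1,\dim_E(\mathcal F,\zeta)\}$ and a set $\mathcal F_0\subseteq\mathcal F$ of finite size $N$ that is a $\zeta$-cover of $\mathcal F$ in the supremum norm.*

We write $\iota=\ln(eN/\delta)$. For the analysis, fix $f_h^*\in\mathcal F_0$ with $\|f_h^*-Q_h^*\|_\infty\le\zeta$.

### 3.1 ALGORITHM: LERS

*Localized Elimination with Rare Switches* (LERS) uses the parameters

$$L=\lceil\log_2K\rceil,\quad \kappa=4dL,\quad \gamma=\frac1{2^{18}H^2\kappa^3},\quad m=\frac{6L}\gamma,\quad n=8mdL,\quad R=\Big\lceil\frac{4H\iota}{\gamma}\Big\rceil .$$

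It has accuracy levels $0\le\ell\le\bar\ell=\lceil\frac12\log_2K\rceil$, with

$$\epsilon_\ell=2^{-\ell},\quad \theta_\ell=\frac{\epsilon_\ell}{4H},\quad \eta_\ell=\frac{\theta_\ell}{24\kappa},\quad \tau_\ell=\frac{\theta_\ell}{12m\sqrt n},\quad T_\ell=\Big\lceil\frac{8A^2H^2}{\tau_\ell^2}\ln\frac{2K^3N^m}{\delta}\Big\rceil .$$

If $K<(96Hm)^2n$, it plays one fixed policy throughout. It also falls back to a fixed policy if an instruction is undefined, which will not happen on the good event of the analysis.

**Rare Policy Switching.** A *query of level $\ell$* runs one policy for $T_\ell$ new episodes. It returns the empirical means of a list of statistics that was fixed beforehand. Hats denote these means. The policy changes only between queries, and the run is cut off after $K$ episodes.

**Version Spaces.** LERS keeps sets $\mathcal V_h^0\supseteq\dots\supseteq\mathcal V_h^{\bar\ell}$. Their surviving actions and widths are

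$$\mathcal A_h^\ell(s)=\{\pi_f(s):f\in\mathcal V_h^\ell\},\qquad w_h^\ell(s)=\max_{a\in\mathcal A_h^\ell(s)}\ \max_{f,f'\in\mathcal V_h^\ell}|f(s,a)-f'(s,a)| .$$

---

**Algorithm 1** LERS

1. Set $\mathcal V_h^\ell\leftarrow\mathcal F_0$ for all $h,\ell$.
2. Choose any $f_h\in\mathcal V_h^{\bar\ell}$ for each $h$, and let $\pi$ be their greedy policy.
3. Call Check$(\pi,\bar\ell)$. If it returns, play $\pi$ in all remaining episodes.

**Check**$(\pi,\ell)$. For $l=1,\dots,\ell$, query $\pi$ at level $l$. If $\hat{\mathbb E}_\pi w_h^l(s_h)>21\kappa\epsilon_l$ for some $h$, abandon every running procedure and jump to Refine$(l,h,\pi)$.

**Refine**$(\ell,h,\pi)$. All queries made here and in Solve have level $\ell$. Each is preceded by Check$(\pi',\ell-1)$, where $\pi'$ is the policy about to be queried.

1. Let the prefix $\mu$ follow $\pi$ before step $h$, and at step $h$ take an action attaining $w_h^\ell(s_h)$.
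2. Set $\hat\pi\leftarrow$ Solve$(\ell,h,\mu)$ and query $\hat\pi$.
3. Delete $f$ from all $\mathcal V_h^l$ with $l\ge\ell$ if, for some $f'\in\mathcal F_0$,
$$\hat{\mathbb E}_{\hat\pi}\big[(f(s_h,a_h)-G_h)\,\mathrm{sign}((f-f')(s_h,a_h))\big]>2\epsilon_\ell .$$
4. The call is now *completed*. Jump to line 2 of the main procedure.

---

The task of Solve is to find a nearly optimal continuation of $\mu$. Inside it, $\mathcal V_j,\mathcal A_j,w_j$ refer to level $\ell-1$, and $\epsilon,\theta,\eta,\tau$ refer to level $\ell$.

**Skipping States.** For each $j>h$, let the *default policy* $\pi_j^0$ be greedy for one fixed member of $\mathcal V_j$. For $f\in\mathcal V_j$, put

$$D_{j,f}(s)=\max_af(s,a)-f(s,\pi_j^0(s)),\qquad S_{j,f}=\{s:D_{j,f}(s)>1/K\}.$$

Given a distribution $p_j$ on $\mathcal V_j$, the *decision set* and the *loss from skipping* are

$$U_j=\big\{s:p_j(\{f:s\in S_{j,f}\})\ge\gamma\big\},\qquad t_{j,f}(s)=D_{j,f}(s)\,\mathbf 1\{s\notin U_j\}.$$

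**Value Function Estimation.** The bonus class is $\mathcal G=\{\min\{1,|f-f'|/\rho\}:f,f'\in\mathcal F_0\}$. A *candidate* is a tuple

$$\psi=(f_{h+1},\dots,f_H,g_h,\dots,g_{H-1}),\qquad f_j\in\mathcal V_j,\ g_j\in\mathcal G,$$

and we set $g_H=0$. Its policy $\pi^\psi$ follows $\mu$ through step $h$. At each later step $j$ it plays $\pi_{f_j}$ on $U_j$ and $\pi_j^0$ elsewhere.

Let $\sigma_j$ be the first $i>j$ with $s_i\in U_i$, or $H+1$ if there is none. With $f_{H+1}=0$, define

$$Y_j^\psi=\sum_{i=j}^{\sigma_j-1}\big(\tilde r_i+g_i(s_i,a_i)\big)+\max_af_{\sigma_j}(s_{\sigma_j},a)\in[0,2H].$$

The *predicted value* $v(\psi)$ is the mean of $Y_h^\psi$ when $\mu$ is followed by $\pi^0$. For $j>h$ and $B\subseteq\mathcal S$, the *residuals* are

$$e_j^\psi(s)=\max_af_j(s,a)-\mathbb E_{\pi^0}\big[Y_j^\psi\mid s_j=s,\ a_j=\pi_{f_j}(s)\big],\qquad \mathcal E_j^B(\pi,\psi)=\mathbb E_\pi\big[\mathbf 1\{s_j\in B\}e_j^\psi(s_j)\big].$$

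We abbreviate $\mathcal E_j^{U_j}$ to $\mathcal E_j$. Under $\pi^\psi$, the statistic $\mathbf 1\{s_j\in U_j\}(f_j(s_j,a_j)-Y_j^\psi)$ has mean $\mathcal E_j(\pi^\psi,\psi)$.

To *probe* $\pi$ at step $j$ is to query the policy that follows $\pi$ before step $j$, acts uniformly on $\mathcal A_j(s_j)$, and then follows $\pi^0$. Under that policy, for every $\psi$ and $B$, the statistic

$$|\mathcal A_j(s_j)|\,\mathbf 1\{a_j=\pi_{f_j}(s_j),\ s_j\in B\}\,\big(f_j(s_j,a_j)-Y_j^\psi\big)$$

has mean $\mathcal E_j^B(\pi,\psi)$.

---

**Algorithm 2** Solve$(\ell,h,\mu)$

Let each $p_j$ be uniform on $\mathcal V_j$. Repeat the following *round* $R$ times.

1. Form the sets $U_j$, make all candidates active, and clear all marks and rejections. Query $\mu$ followed by $\pi^0$ to estimate every $v(\psi)$.
2. While some candidate is active, choose an active $\psi$ with the largest $\hat v(\psi)$ and query $\pi=\pi^\psi$. Estimate $\mathbb E_\pi G_h$, all $\mathcal E_j(\pi,\psi)$, and the means of all $g(s_j,a_j)$ with $g\in\mathcal G$ and all $t_{j,f}(s_j)$. Then apply the first case that holds, for one such $j$.
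   - *Bonus iteration:* $\hat{\mathbb E}_\pi g_j(s_j,a_j)>\theta$. Deactivate every $\psi'$ with $\hat{\mathbb E}_\pi g'_j(s_j,a_j)>2\eta$. Mark, at step $j+1$, every $f$ with $\hat{\mathbb E}_\pi t_{j+1,f}(s_{j+1})>\eta$.
   - *Residual iteration:* $|\hat{\mathcal E}_j(\pi,\psi)|>\theta$. Probe $\pi$ at step $j$ and deactivate every $\psi'$ whose new estimate has $|\hat{\mathcal E}_j(\pi,\psi')|>2\tau$. If this is the round's $n$-th residual iteration at step $j$, run the rank test at step $j$ and leave the loop.
   - *Final iteration:* otherwise, leave the loop.
3. For each $j$, multiply $p_j(f)$ by $1+\gamma$ if $f$ is marked at step $j$, set it to zero if $f$ is rejected at step $j$, and renormalize.

Return the policy $\pi^\psi$ with the largest estimate of $\mathbb E G_h$ over all rounds.

---

**Rank Test.** Let $\psi^1,\dots,\psi^n$ be, in order, the candidates chosen in the $n$ residual iterations at step $j$. Put $\pi^i=\pi^{\psi^i}$. A *piece* of $f\in\mathcal V_j$ is a set

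$$B=(U_j\cap S_{j,f})\setminus(S_{j,f^1}\cup\dots\cup S_{j,f^k}),\qquad 0\le k<m,\quad f^1,\dots,f^k\in\mathcal V_j .$$

Probe each $\pi^i$ again to estimate $M^B=\big(\mathcal E_j^B(\pi^i,\psi^k)\big)_{i,k\in[n]}$ for all pieces $B$. *Reject* $f$ if it has a piece $B$ such that $\hat M^B$ is not $2\tau$-close to any matrix of rank at most $d$.

### 3.2 REGRET ANALYSIS

**Theorem 3.1** (Regret and switches of LERS). *Under Assumptions 1 and 2, with probability at least $1-\delta$, LERS satisfies*

$$\mathrm{Regret}(K)\le\tilde O\big(AH^{11}d^{12}\iota\sqrt K\big)$$

*and makes at most $\tilde O(H^7d^8\iota)$ policy switches.*

**Discussion of Theorem 3.1.** When $d$ and $\ln N$ grow logarithmically with the inverse scale, as they do for linear classes, the regret is $\sqrt K$ up to logarithms and the number of switches is polylogarithmic in $K$. The dependence on $\rho$ is then polylogarithmic too. Even a radius that is exponentially small in $H$ costs only a polynomial factor.

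The class need not contain the backup of any estimate formed by the learner, or the value of any policy that it plays. The assumption also survives enlarging $\mathcal F$, which Bellman completeness need not do.

### 3.3 PROOF SKETCH

The lemmas below assume $K\ge(96Hm)^2n$ and that every query of level $\ell$ is accurate to $\tau_\ell$. Appendix B has the full proofs.

The backups in Assumption 1 form a convex set. Together with the eluder bound, this forces low rank on the states where the action matters.

**Lemma 3.2** (Low rank). *Let $j\ge2$, and let $u_1,\dots,u_n:\mathcal S\to[-1,1]$ vanish wherever $\Delta_j<1/(2K)$. For any policies $\pi^1,\dots,\pi^n$, the matrix $(\mathbb E_{\pi^i}u_k(s_j))_{i,k}$ is $K^{-2}$-close to a matrix of rank at most $d$.*

The learner does not know these states, and the dynamics into the other states may have large rank. It therefore makes decisions only where a $\gamma$ fraction of the functions say that the action matters. If elimination takes too long on this set, many of those functions are provably wrong.

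**Lemma 3.3** (Rank test). *If $f_j^*\in\mathcal V_j$, a rank test at step $j$ does not reject $f_j^*$. It rejects a set of $p_j$-probability at least $\gamma/2$.*

The decision set may instead omit states that matter. The value lost by skipping them is a backup covered by Assumption 1, so a bonus from $\mathcal G$ compensates for it. If this bonus turns out to be large, $f_j^*$ is marked and gains weight. Both kinds of failure thus move $p_j$ towards $f_j^*$.

**Lemma 3.4** (Solve). *Suppose $f_j^*\in\mathcal V_j$ for all $j$. A call of Solve makes $O(RHn)$ queries, not counting those of Check. If it is not abandoned, its output satisfies $\nu(Q_h^*-Q_h^{\hat\pi})\le\epsilon_\ell$, where $\nu$ is the law of $(s_h,a_h)$ under $\mu$.*

The parameter $\gamma$ does not depend on the accuracy. This is possible because Check certifies that the previous level already has average width $O(\kappa\epsilon_\ell)$ along every policy that Solve queries. The same certificate bounds the regret of those queries.

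**Lemma 3.5** (Refinement). *No $f_h^*$ is ever deleted from any $\mathcal V_h^\ell$. For each $(\ell,h)$, at most $2\kappa$ calls of Refine are completed.*

Hence there are polylogarithmically many queries. One of level $\ell$ lasts about $\epsilon_\ell^{-2}$ episodes and loses about $\epsilon_\ell$ in each, up to polynomial factors. This gives the theorem.

## 4 LINEAR FUNCTION APPROXIMATION

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$ be known, with $\|\phi\|_2\le1$.

**Corollary 4.1.** *Let $b$ be known. Suppose that for every $h$, and every policy $\pi$ that follows an optimal policy from step $h+2$ on, $Q_h^\pi=\phi^\top\vartheta$ for some $\|\vartheta\|_2\le b$. With probability at least $1-\delta$, LERS has regret $\tilde O(AH^{11}d_\phi^{13}\ln(e/\delta)\sqrt K)$ and makes $\tilde O(H^7d_\phi^9\ln(e/\delta))$ switches. Here $\tilde O$ also hides powers of $\log(2+b)$.*

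*Proof.* Let $\mathcal F$ consist of the $[0,1]$-valued functions $\phi^\top\vartheta$ with $\|\vartheta\|_2\le b$. Assumption 1 holds with $\rho=1$. Both $\dim_E(\mathcal F,\zeta)$ and $\ln N$ are $O(d_\phi\log(2+b/\zeta))$, the former by Russo & Van Roy (2013) and the latter by a volume bound. Apply Theorem 3.1. ∎

Replacing $h+2$ by $h+1$ gives linear realizability of $Q^*$. In that setting, Weisz et al. (2022) prove a query lower bound that is exponential in $\min\{d_\phi^{1/4},H^{1/2}\}$, with a number of actions of that same order, even with a simulator. One step of deviation thus separates exponential from polynomial complexity.

**Proposition 4.2** (Separation). *For every $H\ge3$ there is a two-action MDP that satisfies Assumption 1 with $\rho=1$ for the class of $[0,1]$-valued functions of the action alone. Every class $\mathcal F'$ containing all its functions $Q_h^\pi$ has $\dim_E(\mathcal F',1/2)\ge2^{H-2}$.*

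*Proof.* Let $\mathcal S=\{0,1\}^{H-2}$ and $\mathcal A=\{0,1\}$, and start at the zero string. At step $h\le H-2$ the action overwrites bit $h$. At step $H-1$, action $a$ leads to the string $(a,\dots,a)$. The reward at step $H$ equals the action, and all other rewards are zero.

For $h\le H-1$ we have $Q_h^*\equiv1$ and $\Delta_h\equiv0$. So the required backups are constant for $h\le H-2$. At the last two steps they depend only on the action.

Now let $\pi$ play $a$ at $(a,\dots,a)$ in step $H$, and let $\pi_{H-1}$ be any deterministic rule. Then $Q_{H-2}^\pi(s,a)$ equals $\pi_{H-1}$ at the next state. This realizes every Boolean function on the $2^{H-2}$ pairs $(s,a)$ in which the last bit of $s$ is zero. The zero function and the point indicators show that these pairs form an eluder sequence. ∎

## 5 CONCLUSION

For finite action sets and classes of bounded eluder dimension and covering number, value closedness is needed only in a small band below $V^*$. That band suffices for $\sqrt K$ regret with rare policy switches. We have not determined the best exponents or the necessary dependence on $A$, and we do not give an efficient implementation.

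## A ADDITIONAL RELATED WORKS

**RL with Linear Function Approximation.** The closest work is Weisz et al. (2023), who obtain sample complexity $\tilde O(H^{11}d_\phi^7/\epsilon^2)$ under linear all-policy realizability, with no polynomial dependence on $A$. Three ideas used here are theirs: skipping low-range states with a default policy, realizing backups of range-dominated functions through policy mixtures, and testing a guess of which states to skip. Their test refines an ellipsoid in a known feature space. Our rank test and reweighting need no features. Mhammedi (2024) gives an oracle-efficient method under their assumption.

**RL with General Function Approximation.** The inner loop of Solve and Lemma C.2 adapt the optimistic elimination of Jiang et al. (2017). Dong et al. (2020) obtain $\sqrt K$ regret under low Bellman rank using several accuracy levels, a device that goes back to Auer (2002). The reweighting follows the promotions and eliminations of Winnow (Littlestone, 1988). The sign tests are those of minimum distance estimation (Yatracos, 1985). Lemma 3.2 uses maximal-volume approximation (Goreinov & Tyrtyshnikov, 2001). Lemma C.1 is a variant of known eluder bounds (Russo & Van Roy, 2013; Foster et al., 2021).

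**Policy Optimization.** Tan et al. (2025) give an actor-critic method with $\sqrt K$ regret and rare critic updates under a completeness assumption. Ke et al. (2026) combine accuracy levels with action elimination under all-policy realizability, including for classes of bounded eluder dimension, when transitions are deterministic.

## B ANALYSIS FOR THEOREM 3.1

If $K<(96Hm)^2n$, there are no switches and the regret is at most $K\le96Hm\sqrt{nK}=\tilde O(H^4d^5\sqrt K)$. From now on assume $K\ge(96Hm)^2n$. Since $\epsilon_\ell\ge1/(2\sqrt K)$, every level satisfies

$$1/K\le\tau_\ell\le\min\{\eta_\ell/3,\ \gamma\epsilon_\ell,\ \theta_\ell/12\}.\tag{1}$$

### B.1 CONCENTRATION AND WIDTHS

Each query estimates at most $K^2N^m$ statistics. Indeed, there are at most $N^{3H}$ candidates and at most $mN^m$ pieces, and $3H\le m\le n\le K$. Each statistic lies in $[-2AH,2AH]$ and is fixed before the query starts.

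Imagine the run continuing past episode $K$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every estimate in the first $K$ queries is accurate to its $\tau_\ell$. We work on this event. We consider the run only up to the end of query $K$, which includes every query started in the first $K$ episodes.

Let $f\in\mathcal V_h^\ell$, and let $a=\pi_{f'}(s)$ for some $f'\in\mathcal V_h^\ell$. Since $f'(s,\pi_f(s))\le f'(s,a)$,

$$\max_{a'}f(s,a')-f(s,a)\le(f-f')(s,\pi_f(s))+(f'-f)(s,a)\le2w_h^\ell(s).\tag{2}$$

Call a policy *$\ell$-admissible* if it only plays actions in the sets $\mathcal A_h^\ell(s)$. These sets shrink as $\ell$ grows, and they change only when a call of Refine is completed.

We claim that Check$(\pi,\ell)$ is only called with $\ell$-admissible $\pi$. This is clear in the main procedure. If such a call jumps to Refine at level $l\le\ell$, the prefix uses actions in $\mathcal A^l$ and all later actions lie in $\mathcal A^{l-1}$. So the policies queried there are $(l-1)$-admissible, and the claim follows by induction.

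Consequently, the policy $\pi$ of any query of level $\ell$ is $(\ell-1)$-admissible and satisfies

$$\mathbb E_\pi w_h^{\ell-1}(s_h)\le22\kappa\epsilon_{\ell-1}=44\kappa\epsilon_\ell\qquad\text{for all }h.\tag{3}$$

For $\ell\ge2$ this holds because $\pi$ has passed the test at level $\ell-1$. For $\ell=1$ it holds because widths are at most one.

### B.2 PROOF OF LEMMA 3.2

Let $\mathcal U$ be the convex symmetric set of functions $\mathcal S\to[-1,1]$ that vanish wherever $\Delta_j<1/(2K)$. Let $u\in\mathcal U$ have positive and negative parts $u^\pm$. Both functions $V_j^*-\rho u^\pm/(2K)$ lie in the band of Assumption 1. Subtracting their backups gives

$$\frac\rho{2K}P_{j-1}u\in\mathcal F-\mathcal F.\tag{4}$$

Consider the matrix $\Gamma(z,k)=(P_{j-1}u_k)(z)$, with rows indexed by state-action pairs. Let $\Lambda_r$ be the supremum of its absolute $r\times r$ minors. We set $\Lambda_0=1$, and $\Lambda_r=0$ if there are no such minors. Put $\epsilon_0=1/(2K^2)$.

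Suppose that $\Lambda_{r+1}>\epsilon_0\Lambda_r$ for all $0\le r\le d$. Choose a $(d+1)\times(d+1)$ submatrix $\Gamma_0$, with rows $z_1,\dots,z_{d+1}$ and column set $I$, whose absolute determinant exceeds $\epsilon_0\Lambda_d$. By the cofactor formula, the entries of $\Gamma_0^{-1}$ are at most $1/\epsilon_0$ in absolute value. Thus

$$u_i'=\frac{\epsilon_0}{d+1}\sum_{k\in I}(\Gamma_0^{-1})_{ki}\,u_k\in\mathcal U,\qquad (P_{j-1}u_i')(z_l)=\frac{\epsilon_0}{d+1}\mathbf 1\{l=i\}.$$

By (4), for each $i$ some member of $\mathcal F-\mathcal F$ vanishes at every $z_l$ with $l\ne i$ and equals $\rho/(4K^3(d+1))$ at $z_i$. This value exceeds $\zeta$, because $K>4(d+1)$. That contradicts $\dim_E(\mathcal F,\zeta)\le d$.

Hence there is a smallest $r\le d$ with $\Lambda_{r+1}\le\epsilon_0\Lambda_r$, and for this $r$ we have $\Lambda_r>0$. Choose an $r\times r$ submatrix $\Gamma[Z,I]$ with absolute determinant at least $\Lambda_r/2$. By the Schur complement formula,

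$$\big|\Gamma(z,k)-\Gamma[z,I]\,\Gamma[Z,I]^{-1}\,\Gamma[Z,k]\big|\le\frac{2\Lambda_{r+1}}{\Lambda_r}\le K^{-2}.$$

For $r=0$, read the subtracted term as zero. So $\Gamma$ is $K^{-2}$-close to a matrix of rank at most $d$.

Finally, $\mathbb E_{\pi^i}u_k(s_j)=\mathbb E_{\pi^i}\Gamma((s_{j-1},a_{j-1}),k)$. Averaging rows increases neither the rank nor the error. ∎

### B.3 PROOF OF LEMMA 3.3

Every piece $B$ of $f_j^*$ lies in $S_{j,f_j^*}$, where $\Delta_j>1/K-2\zeta\ge1/(2K)$. Apply Lemma 3.2 to $u_k=\mathbf 1_Be_j^{\psi^k}/(2H)$. It shows that $M^B$ is $2HK^{-2}$-close to rank at most $d$, and $2HK^{-2}\le\tau$. So $\hat M^B$ is $2\tau$-close to rank at most $d$, and $f_j^*$ is not rejected.

Suppose the rejected set has probability less than $\gamma/2$. Draw $m$ functions independently from $p_j$ and discard the rejected ones. Fix $s\in U_j$. Each draw $f$ is retained and has $s\in S_{j,f}$ with probability at least $\gamma/2$.

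Let $B_0$ be the part of $U_j$ that the retained sets $S_{j,f}$ do not cover. Some outcome of the draws satisfies

$$\sum_{i=1}^n\mathbb P_{\pi^i}(s_j\in B_0)\le n(1-\gamma/2)^m\le nK^{-3}.$$

For that outcome, the entries of $M^{B_0}$ are at most $2HnK^{-3}\le\tau$ in absolute value.

The set $U_j\setminus B_0$ is a disjoint union of at most $m$ pieces of unrejected functions. The true matrix of each such piece is $3\tau$-close to rank at most $d$. Hence $M=M^{U_j}$ is $4m\tau$-close to a matrix $W$ of rank at most $md$.

For $i<k$, the candidate $\psi^k$ stayed active after the probe of $\pi^i$, so $|M_{ik}|\le3\tau$. Also $|M_{kk}|\ge\theta-\tau$. With $\xi=7m\tau$, this gives

$$|W_{ik}|\le\xi\quad(i<k),\qquad |W_{kk}|\ge\theta-5m\tau\ge\xi\sqrt n .$$

All entries of $W$ are at most $2H+4m\tau\le K$ in absolute value. Lemma C.2 yields $n\le7mdL$, contradicting $n=8mdL$. ∎

### B.4 PROOF OF LEMMA 3.4

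**Step 1: the length of a round.** Consider the bonus iterations of one round at a fixed step $j$. In each, the chosen $g_j$ has mean at least $\theta-\tau\ge\theta/2$ under its own policy. Under the policies of the earlier such iterations, its mean is at most

$$2\eta+\tau\le3\eta=\frac{\theta/2}{4\kappa}.$$

Lemma C.1, with singleton classes, bounds the number of these iterations by $2\kappa$. There are at most $n$ residual iterations at each step.

Each iteration makes at most two queries, and a rank test makes $n$. A round therefore makes $O(Hn)$ queries, which proves the first claim.

**Step 2: few functions are marked.** By (2), $D_{j,f}\le2w_j$. Outside $U_j$, the functions with $D_{j,f}(s)>1/K$ have probability less than $\gamma$. So for every $s$,

$$\sum_fp_j(f)\,t_{j,f}(s)\le1/K+2\gamma w_j(s).$$

By (1) and (3), the right side has mean at most $89\gamma\kappa\epsilon$ under the policy $\pi$ of a bonus iteration. A function marked at step $j$ in that iteration has $\mathbb E_\pi t_{j,f}(s_j)\ge\eta-\tau\ge\eta/2$.

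By Markov's inequality, one iteration marks probability at most $178\gamma\kappa\epsilon/\eta=17088\gamma H\kappa^2$. A round has at most $2\kappa H$ bonus iterations. Hence

$$\sum_jp_j(\text{marked at step }j)\le34176\,\gamma H^2\kappa^3\le\tfrac14.\tag{5}$$

**Step 3: some round is good.** Call a round *good* if it has no rank test and no $f_j^*$ is marked at step $j$. Define

$$\Phi=\sum_{j>h}\ln\frac1{p_j(f_j^*)}.$$

This is finite because $f_j^*$ is never rejected. It is nonnegative, and initially it is at most $H\ln N$.

The normalizing constant $Z_j$ of the update satisfies

$$\ln Z_j\le Z_j-1\le\gamma\,p_j(\text{marked})-p_j(\text{rejected}).$$

In a round that is not good, there are two cases. Either probability at least $\gamma/2$ is rejected, by Lemma 3.3, or some $f_j^*$ gains the factor $1+\gamma\ge e^{\gamma/2}$. In both cases (5) shows that $\Phi$ falls by at least $\gamma/2-\gamma/4=\gamma/4$. Since $R\gamma/4>H\ln N$, at least one of the $R$ rounds is good.

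**Step 4: a correct candidate.** Fix a good round. For $h<j\le H$ define

$$u_j(s)=\mathbf 1\{s\notin U_j\}\big(V_j^*(s)-Q_j^*(s,\pi_j^0(s))\big)\in[0,\Delta_j(s)],$$

and put $u_{H+1}=0$. By Assumption 1, both $Q_j^*$ and $Q_j^*-\rho P_ju_{j+1}$ belong to $\mathcal F$. Approximating them in $\mathcal F_0$ gives $g_j^*\in\mathcal G$ with

$$\|g_j^*-P_ju_{j+1}\|_\infty\le2\zeta/\rho=2K^{-4}.$$

Let $\psi^*$ be the candidate formed by the $f_j^*$ and the $g_j^*$.

The function $V_{j+1}^*-u_{j+1}$ equals $V_{j+1}^*$ on $U_{j+1}$ and equals $Q_{j+1}^*(\cdot,\pi_{j+1}^0(\cdot))$ elsewhere. Moreover,

$$Q_j^*=r_j+P_ju_{j+1}+P_j(V_{j+1}^*-u_{j+1}).$$

Backward induction on $j$ therefore gives

$$Q_j^*(s,a)=\mathbb E_{\pi^0}\Big[\sum_{i=j}^{\sigma_j-1}\big(\tilde r_i+(P_iu_{i+1})(s_i,a_i)\big)+V_{\sigma_j}^*(s_{\sigma_j})\ \Big|\ s_j=s,\ a_j=a\Big].$$

The expression inside the expectation differs from $Y_j^{\psi^*}$ by at most $2HK^{-4}+\zeta$. Also $u_{j+1}\le t_{j+1,f_{j+1}^*}+2\zeta$. By (1), for every policy $\pi$,

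$$\|e_j^{\psi^*}\|_\infty\le\tau,\qquad v(\psi^*)\ge\nu(Q_h^*)-\tau,\qquad \mathbb E_\pi g_j^*\le\mathbb E_\pi t_{j+1,f_{j+1}^*}+\tau.\tag{6}$$

The first bound shows that no residual iteration deactivates $\psi^*$. In a bonus iteration at step $j$, the function $f_{j+1}^*$ is not marked. The third bound then gives $\hat{\mathbb E}_\pi g_j^*\le\eta+3\tau\le2\eta$. So $\psi^*$ stays active throughout, and the round ends with a final iteration.

**Step 5: the output.** Let $\psi$ be the candidate of that final iteration, and let $\pi=\pi^\psi$. By the choice of $\psi$ and by (6), $v(\psi)\ge\nu(Q_h^*)-3\tau$.

Along a trajectory of $\pi$, the actions at decision states are greedy. Telescoping over these states gives

$$Y_h^\psi=G_h+\sum_{j\ge h}g_j(s_j,a_j)+\sum_{j>h}\mathbf 1\{s_j\in U_j\}\big(f_j(s_j,a_j)-Y_j^\psi\big).$$

Between decision states $\pi$ agrees with $\pi^0$. Taking expectations therefore gives

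$$v(\psi)=\nu(Q_h^\pi)+\sum_{j\ge h}\mathbb E_\pi g_j+\sum_{j>h}\mathcal E_j(\pi,\psi).$$

The two sums have at most $2H$ terms in total. Each term is at most $\theta+\tau$, because the iteration is final. Selecting the output by its estimated return loses at most another $2\tau$. Thus

$$\nu(Q_h^*-Q_h^{\hat\pi})\le2H(\theta+\tau)+5\tau\le4H\theta=\epsilon.\qquad∎$$

### B.5 PROOF OF LEMMA 3.5

We use induction on the completed calls. Suppose no $f_j^*$ has been deleted before a completed call at $(\ell,h)$. Let $\nu$ be the law of $(s_h,a_h)$ in that call.

Since $Q_h^{\hat\pi}\le Q_h^*$ pointwise, Lemma 3.4 gives $\nu(|f_h^*-Q_h^{\hat\pi}|)\le\epsilon_\ell+\zeta$. The conditional mean of $G_h$ given $(s_h,a_h)$ is $Q_h^{\hat\pi}$. So every test of $f_h^*$ returns at most $\epsilon_\ell+\zeta+\tau_\ell\le2\epsilon_\ell$, and $f_h^*$ survives.

If $f$ and $f'$ both survive, add the tests for $(f,f')$ and $(f',f)$. The terms in $G_h$ cancel, leaving

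$$\nu(|f-f'|)\le2(2\epsilon_\ell+\tau_\ell)\le5\epsilon_\ell.\tag{7}$$

Number the completed calls at $(\ell,h)$ by $t$, and let $\nu_t$ be their laws. Let $\mathcal G_t=\{|f-f'|:f,f'\in\mathcal V_h^\ell\}$ at the start of call $t$. The failed test that triggered the call, together with the choice of the action at step $h$, gives

$$\nu_t\big(\max_{g\in\mathcal G_t}g\big)\ge21\kappa\epsilon_\ell-\tau_\ell\ge20\kappa\epsilon_\ell .$$

By (7), $\nu_l(g)\le5\epsilon_\ell$ for all $l<t$ and $g\in\mathcal G_t$. Lemma C.1 bounds the number of these calls by $2\kappa$. ∎

### B.6 PROOF OF THEOREM 3.1

By Lemma 3.5, line 2 of the main procedure is executed at most $2\kappa H\bar\ell+1$ times. Between two executions, the levels of successive calls of Refine strictly decrease. So at most $\bar\ell$ calls start in between.

By Lemma 3.4, each call makes $O(RHn)$ queries of its own. Each of these is preceded by at most $\bar\ell$ queries of Check. The parameters satisfy

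$$\kappa=\tilde O(d),\quad m=\tilde O(H^2d^3),\quad n=\tilde O(H^2d^4),\quad R=\tilde O(H^3d^3\iota).$$

The total number of queries is therefore at most

$$q=O(\kappa H^2L^3Rn)=\tilde O(H^7d^8\iota).$$

This also bounds the number of policy switches.

Now let $\pi$ be $\ell$-admissible, with $\mathbb E_\pi w_h^\ell(s_h)\le22\kappa\epsilon_\ell$ for all $h$. Apply the performance difference identity, and then (2) with $f=f_h^*$:

$$\max_{\pi'}J(\pi')-J(\pi)=\sum_h\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big]\le\sum_h\big(2\,\mathbb E_\pi w_h^\ell(s_h)+2\zeta\big)\le46H\kappa\epsilon_\ell .$$

The policy played after the last query satisfies this with $\ell=\bar\ell$. It contributes at most $46H\kappa\sqrt K$ to the regret.

By (3), each episode in a query of level $\ell$ contributes at most $92H\kappa\epsilon_\ell$. There are at most $\min\{K,qT_\ell\}\le\sqrt{KqT_\ell}$ such episodes. Finally,

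$$T_\ell\epsilon_\ell^2=O(A^2H^4m^3n\iota)=\tilde O(A^2H^{12}d^{13}\iota).$$

Summing over the levels,

$$\mathrm{Regret}(K)\le46H\kappa\sqrt K+\sum_{\ell=1}^{\bar\ell}92H\kappa\sqrt{KqT_\ell\epsilon_\ell^2}=\tilde O\big(AH^{21/2}d^{23/2}\iota\sqrt K\big).$$

This implies the stated bound. ∎

## C SUPPORTING LEMMAS

**Lemma C.1** (Eluder potential for distributions). *Let $c\in\{\rho,1\}$, and let $\mathcal G_1,\dots,\mathcal G_T$ be nonempty subsets of $\{\min\{1,|f-f'|/c\}:f,f'\in\mathcal F_0\}$. Put $w_t=\max_{g\in\mathcal G_t}g$. Let $\nu_1,\dots,\nu_T$ be distributions on $\mathcal S\times\mathcal A$, and let $\beta\ge4/K$. Suppose that*

$$\nu_t(w_t)\ge\beta\quad\text{for all }t,\qquad \nu_l(g)\le\frac{\beta}{4\kappa}\quad\text{for all }l<t,\ g\in\mathcal G_t .$$

*Then $T\le2\kappa$.*

*Proof.* Scale each $\nu_t$ down to a measure $\tilde\nu_t$ with $\tilde\nu_t(w_t)=\beta$. Every $g\in\mathcal G_t$ then satisfies

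$$\sum_{l\le t}\tilde\nu_l(g)\le C:=\beta+\frac{T\beta}{4\kappa}.$$

Fix $\lambda\in[1/K,1)$ and put $M_\lambda=\sum_t\tilde\nu_t(\{w_t>\lambda\})$. We claim that $M_\lambda\le4dC/\lambda$.

Suppose not. Draw $2d+1$ independent pairs $(t_i,z_i)$ with probabilities $\tilde\nu_t(z)\mathbf 1\{w_t(z)>\lambda\}/M_\lambda$. Let $g_i\in\mathcal G_{t_i}$ attain $w_{t_i}(z_i)$, with a fixed rule for ties. Set

$$X_i=\sum_{l\ne i}g_i(z_l)\mathbf 1\{t_l\le t_i\}.$$

Conditioning on $(t_i,z_i)$ gives $\mathbb EX_i\le2dC/M_\lambda<\lambda/2$. So in some outcome $\sum_iX_i<(d+1)\lambda$, and at least $d+1$ indices have $X_i\le\lambda$.

Order these indices by $t_i$. Each $g_i$ exceeds $\lambda$ at $z_i$, and its values at the earlier points sum to at most $\lambda<1$. In particular, those earlier values are not clipped. The points thus form an eluder sequence of length $d+1$ at scale $c\lambda\ge\zeta$. This is impossible, which proves the claim.

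Integrating over $\lambda$,

$$T\beta=\int_0^1M_\lambda\,d\lambda\le\frac TK+4dC\ln K\le\frac{T\beta}4+\kappa C=\frac{T\beta}2+\kappa\beta .$$

Hence $T\le2\kappa$. ∎

**Lemma C.2** (Nearly triangular matrices). *Let $n\le K$ and $\xi\ge1/K$. Let $W$ be an $n\times n$ matrix of rank at most $r$, with entries in $[-K,K]$. If $|W_{ik}|\le\xi$ for $i<k$ and $|W_{kk}|\ge\xi\sqrt n$ for all $k$, then $n\le7rL$.*

*Proof.* Using an orthonormal basis of the column space, write $W_{ik}=\langle x_i,y_k\rangle$ with $x_i,y_k\in\mathbb R^r$, $\|x_i\|_2\le1$ and $\|y_k\|_2\le K\sqrt n$. Put

$$\lambda=\frac{\xi^2}{nK^2},\qquad \Sigma_k=\lambda I+\sum_{i<k}x_ix_i^\top .$$

Then $y_k^\top\Sigma_ky_k\le n\xi^2$. By Cauchy–Schwarz and the bound on $|W_{kk}|$, we get $x_k^\top\Sigma_k^{-1}x_k\ge1$. So $\det\Sigma_{k+1}\ge2\det\Sigma_k$ for every $k$.

Since $\det\Sigma_{n+1}\le(\lambda+n)^r$, it follows that

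$$2^n\le(1+n/\lambda)^r\le(1+K^6)^r\le2^{7rL}.\qquad∎$$
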